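\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Estimation of scale functions and local times in discretely observed general diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider an ergodic one-dimensional diffusion with arbitrary scale function and speed measure, observed with time lag $h$ up to time $T$. It may have any number of unknown thresholds, skew points or sticky points, and its generator need not have a first eigenfunction. We prove that the law of two observations determines the diffusion in a Lipschitz way, from the Kolmogorov distance to a weak norm on the scale. As a consequence, one minimum distance estimator, with no tuning parameter, is consistent for every ergodic diffusion. Under a spectral gap it estimates smooth functionals of the scale at rate $T^{-1/2}$, and the minimax rate for the scale function itself is $T^{-1/2}+(h^2/T)^{1/3}$, uniformly from low to high frequency. We also show that the discrete Tanaka estimator of the local time of a threshold diffusion is inconsistent at a fixed lag. We replace it with an estimator that attains the optimal fixed-lag rate $T^{-1/5}$ for merely measurable coefficients.
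\end{abstract}

\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62G05; 62C20; 60J60; 60J55.

\section{Introduction}

We consider a general one-dimensional diffusion $X$, that is, a regular continuous strong Markov process on an interval of $\RR$, without killing \cite{IM}. We suppose that $X$ is positive recurrent, and we then call it \emph{ergodic}. Its generator is
\begin{equation}\label{eq:gen}
\cA=\frac{\dd}{\dd\mu}\frac{\dd}{\dd S},
\end{equation}
where the speed measure $\mu$ is normalized to be the invariant probability. The scale function $S$ is continuous and strictly increasing. With this normalization, $S(y)-S(x)$ is the mean duration of a round trip between $x<y$. If
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\vd t+\sigma(X_t)\vd W_t,
\end{equation}
then $\mu$ has a density $\rho$ and $S'=2/(\sigma^2\rho)$, and the local time at $0$ satisfies $L_T/T\to L_\infty:=2/S'(0)$. In general, $\mu$ may have atoms and both $\mu$ and $S$ may be singular. We discuss the estimation of $(\mu,S)$ from $X_0,X_h,\dots,X_{Nh}$, and we write $T=Nh$.

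Our starting point is the work of Mazzonetto and Pigato \cite{MP}, in which $b$ and $\sigma$ are constant on each side of one known threshold. Their low frequency method estimates $L_\infty$ by a discrete Tanaka sum, which requires no knowledge of the coefficients. This sum turns out to be inconsistent at every fixed lag (Proposition~\ref{prop:bias}). The error comes from the drift, that is, from the nonlinearity of $S$, so one is led to learn $S$ from the data. The available nonparametric theory does so with regular coefficients and a first eigenfunction of $\cA$, and the model of \cite{MP} has neither.

We show that neither is needed. The main result, Theorem~\ref{th:stab}, is a stability inequality. If the laws of $(X_0,X_t)$ under two ergodic diffusions are at Kolmogorov distance $\delta$, then their scale functions are at distance $O(\delta)$ in a local weak norm. No assumption is made on regularity, boundary behavior or spectrum. We deduce a universally consistent estimator and, under a spectral gap, the following minimax rates.
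\begin{center}
\begin{tabular}{l|l|l|l}
target & regularity assumed & time lag & rate\\ \hline
smooth functionals of the scale & none & any $h\le1$ & $T^{-1/2}$\\
scale function & none & any $h\le 1$ & $T^{-1/2}+(h^2/T)^{1/3}$\\
local time $L_\infty$ & $b,\sigma,1/\sigma$ bounded near $0$ & $h$ fixed & $T^{-1/5}$
\end{tabular}
\end{center}

\paragraph{Related work.}
Inference for threshold diffusions has mostly been parametric and based on continuous or high frequency observations, see \cite{LP18,LP20} and the references in \cite{MP}.

\smallskip

At low frequency, Hansen and Scheinkman \cite{HS} showed that moment conditions expressing stationarity and reversibility identify the generator up to a constant factor. Eigenfunctions are used in \cite{HST,KS}. Gobet, Hoffmann and Rei\ss{} \cite{GHR} obtained the minimax rates for reflected diffusions with $(\sigma,b)\in H^\beta\times H^{\beta-1}$, $\beta>1$, by estimating the first eigenpair. They discuss the obstacles on the real line in their Section~3.3.3; see also \cite{Reiss}. Bayesian methods are studied in \cite{NS}. The closest result to ours is due to Chorowski \cite{Ch}. He treats reflected diffusions with $\sigma\in H^1$ and bounded $b$, for fixed $h$ and for fixed $T$, and leaves the joint asymptotics open. We know of no earlier rate for the class \eqref{eq:gen}.

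\smallskip

Stability inequalities for smooth reflected diffusions in any dimension are proved in \cite{Nickl,ABJN}, again through eigenfunctions in the Lipschitz case. The Lipschitz bounds there involve the $H^2\to H^2$ norm of the transition operator, which cannot be estimated at the parametric rate. The Kolmogorov distance can. Our quantile parametrization is related to the diffusion copulas of \cite{BHK}, where the copula is parametric.

\paragraph{Outline.}
Section~\ref{sec:results} contains the results and some comments. Section~\ref{sec:threshold} returns to the threshold model. The proofs of the theorems are in Section~\ref{sec:proofs}.

\section{Estimators and rates of convergence}\label{sec:results}

Let $\cD$ be the set of all ergodic diffusions on intervals of $\RR$, started from their invariant law. For $X\in\cD$, let $P_t$ be the semigroup, $F$ the distribution function of $\mu$, and
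\[
H_t(x,y):=\PP(X_0\le x,\ X_t\le y).
\]
Since $\mu$ charges every open subinterval of the state space, the quantile function $F^{-1}$ is continuous. We describe the scale by
\[
s:=S\circ F^{-1}\quad\text{on }(0,1),\qquad s(1/2)=0,\qquad \nu:=\dd s .
\]
Thus $\nu$ is a nonzero atomless Radon measure on $(0,1)$, namely the image of $\dd S$ under $F$. The pair $(F,s)$ determines the law of $X$, because $S=s\circ F$. Objects attached to a second diffusion $\tilde X$ carry a tilde.

Fix $\alpha\in(0,1/4]$ and $K\ge4$, and put $I_j:=[2^{-j}\alpha,1-2^{-j}\alpha]$ for $0\le j\le4$. The letters $c,C$ denote positive constants that depend only on $(\alpha,K)$. For a continuous function $f$ on $[0,1]$ with $f(0)=f(1)=0$, let $\|f\|_*$ be the total variation of the distribution $f''$ on $(0,1)$. Note that $\|f\|_\infty\le\|f'\|_\infty\le\|f\|_*$. We set
\[
d_*(\nu,\tilde\nu):=\sup\Big\{\Big|\int f\vd(\nu-\tilde\nu)\Big|:\ \|f\|_*\le1,\ f=0\text{ outside }I_2\Big\}.
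\]
For example, if $f$ is a trapezoid of height one, $\int f\vd\nu$ is the average round trip time between two quantile bands.

\subsection{Stability}

\begin{theorem}\label{th:stab}
There are $\delta_0,C>0$, depending only on $(\alpha,K)$, with the following property. Let $t\in[1/K,K]$, and let $X\in\cD$ satisfy
\begin{equation}\label{eq:window}
\nu(I_0)\ge1/K,\qquad \nu(I_4)\le K.
\end{equation}
Then every $\tilde X\in\cD$ with $\|H_t-\tilde H_t\|_\infty\le\delta_0$ satisfies $\tilde\nu(I_3)\le C$ and
\[
\|F-\tilde F\|_\infty+d_*(\nu,\tilde\nu)\le C\,\|H_t-\tilde H_t\|_\infty .
\]
\end{theorem}

Every ergodic diffusion satisfies \eqref{eq:window} for all small $\alpha$ and a suitable $K$. The proof is in Section~\ref{sec:stab}.

\subsection{Minimum distance inference}

From now on $h\in(0,1]$, $T=Nh\ge100$, and $t\in[2,3)$ is the smallest multiple of $h$ that is at least $2$. We call $[0,T/5]$, $[2T/5,3T/5]$ and $[4T/5,T]$ the first, second and third \emph{block}.

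Let $\hat H$ be the empirical distribution function of the pairs $(X_{it},X_{(i+1)t})$, $0\le i<n:=\lfloor T/(5t)\rfloor$. Following Wolfowitz \cite{Wolf}, the minimum distance estimator is a diffusion $\tilde X\in\cD$ that minimizes $\|\tilde H_t-\hat H\|_\infty$ over all of $\cD$, up to an error $T^{-1/2}$.\footnote{For a measurable choice, fix one near minimizer for each of the finitely many rank patterns. Then transport it by the piecewise linear increasing bijection of $\RR$ that sends ranks to data.}

For uniform rates we use the class
\[
\cD(\alpha,K):=\{X\in\cD:\ -\cA\text{ has spectral gap at least }1/K\text{ in }L^2(\mu),\ \ \nu(I_0)\ge1/K\}.
\]
The first condition says that $X$ is not too slow, and the second that it is not too fast. The class is invariant under all increasing homeomorphisms of $\RR$, so it imposes no smoothness.

\begin{theorem}\label{th:md}
Let $\tilde X$ be the minimum distance estimator.
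\begin{enumerate}[i)]
\item For every $X\in\cD$ and fixed $h$, almost surely as $N\to\infty$, $\tilde F\to F$ uniformly and $\tilde s\to s$ locally uniformly on $(0,1)$.
\item For all $h$ and $T$,
\[
\sup_{X\in\cD(\alpha,K)}\EE\Big[1\wedge\big(\|\tilde F-F\|_\infty+d_*(\tilde\nu,\nu)\big)\Big]\le CT^{-1/2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:md}. The rate in ii) cannot be improved (Section~\ref{sec:lower}).

\subsection{Scale function inference}

A scale function matters only up to an additive constant, so we use the loss
\[
d_1(\hat s,s):=1\wedge\inf_{a\in\RR}\int_{I_0}|\hat s(u)-s(u)-a|\vd u .
\]
Let $\eps:=T^{-1/2}+(h^2/T)^{1/3}$ and $J:=\lceil1/\eps\rceil$. Let $\chi$ be the trapezoid equal to $1$ on $I_1$ and to $0$ outside $I_2$. From $\tilde X$ we compute
\begin{equation}\label{eq:gw}
g(x):=\int_{y\le x}\chi(\tilde F(y))\vd\tilde S(y),\qquad
\tilde w(u):=-\int\tilde\Gamma_t(u,v)\,\chi''(\dd v),
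\end{equation}
where $\tilde\Gamma_t$ is the centered copula of $(\tilde X_0,\tilde X_t)$, defined in \eqref{eq:copula}.

We cut the state space into cells $B_1,\dots,B_J$ at the order statistics of ranks $\lfloor jn/J\rfloor$, $0<j<J$, of $(X_{it})_{i<n}$. Ties are broken by attaching an independent uniform variable to each observation. We then average twice.
\begin{enumerate}
\item On $B_j$, let $\hat m_0$ be the mean of $g(X_{kh+t-h})$ over the $k$ such that $X_{kh}\in B_j$ and $[kh,kh+t]$ lies in the second block.
\item Let $\hat m_j$ be the mean of $\hat m_0(X_{(k+1)h})$ over the $k$ such that $X_{kh}\in B_j$ and $[kh,kh+t]$ lies in the third block.
\end{enumerate}
With $\check m(u):=\hat m_{\lceil Ju\rceil}$, the estimator is
\begin{equation}\label{eq:shat}
\hat s(u):=\frac{\check m(u)}{\tilde w(u)}+\int_{1/2}^u\frac{\check m\,\tilde w'}{\tilde w^2},\qquad u\in I_0 .
\end{equation}
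Here and below, an estimator is set to $0$ when it is undefined.

\begin{theorem}\label{th:scale}
For all $h\in(0,1]$ and $T=Nh\ge100$,
\[
c\,\Big(T^{-1/2}+\Big(\frac{h^2}{T}\Big)^{1/3}\Big)\le
\inf_{\bar s}\sup_{X\in\cD(\alpha,K)}\EE[d_1(\bar s,s)]
\le C\,\Big(T^{-1/2}+\Big(\frac{h^2}{T}\Big)^{1/3}\Big).
\]
The infimum is over all, possibly randomized, estimators based on $X_0,X_h,\dots,X_{Nh}$. The upper bound is attained by \eqref{eq:shat}.
\end{theorem}

At a fixed lag the rate is $N^{-1/3}$, as for a monotone density \cite{Birge}. The rate $T^{-1/2}$ is attainable if and only if $h=O(T^{-1/4})$. The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Local time estimation}

Let $\cD_0(\alpha,K)$ be the set of $X\in\cD(\alpha,K)$ with $F(0)\in I_0$ that follow \eqref{eq:sde} inside $(-1/K,1/K)$, with measurable coefficients such that $|b|\le K$ and $\sigma,\rho\in[1/K,K]$ on that interval. Elsewhere $X$ is a general diffusion.

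Put $\ell=T^{-1/5}$. Let $\bar x_\pm$ and $\bar g_\pm$ be the means of $X_{it}$ and of $g(X_{(i+1)t})$ over the $i$ such that $\pm X_{it}\in[\ell,2\ell]$ and $[it,(i+1)t]$ lies in the third block. Define
\begin{equation}\label{eq:Lhat}
\hat L:=2\,\tilde w(\tilde F(0))\,\frac{\bar x_+-\bar x_-}{\bar g_+-\bar g_-}.
\end{equation}

\begin{theorem}\label{th:lt}
\begin{enumerate}[i)]
\item For all $h$, $T$ and $X\in\cD_0(\alpha,K)$, we have $\EE[1\wedge|\hat L-L_\infty|]\le CT^{-1/5}$.
\item For fixed $h$ there is $c_h>0$ such that every estimator $\bar L$ satisfies
\[
\sup_{X\in\cD_0(\alpha,K)}\EE[1\wedge|\bar L-L_\infty|]\ge c_hT^{-1/5}.
\]
\end{enumerate}
\end{theorem}

The proof is also in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Origin of the estimators and comments}

\paragraph{Stability without eigenfunctions.}
Reversibility gives linear equations for $\nu$. These are the conditions of \cite{HS}, which we write for the Siegmund dual of $X$ \cite{Sieg}. A Doeblin argument shows that they determine $\nu$ stably on a window, up to one scalar. We find the scalar from a Duhamel formula, a device also used in \cite{Nickl}. The difficulty is that this formula involves $\nu-\tilde\nu$ on all of $(0,1)$, where nothing is assumed. We overcome it by showing that the Duhamel kernel, divided by a suitable positive function, is an admissible test function in the reversibility equations (Lemma~\ref{lem:quot}).

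\paragraph{Origin of the estimators.}
The regression function $P_tg$ satisfies $\dd(P_tg)=w(F)\vd S$ for a weight $w$. Theorem~\ref{th:stab} implies that $\tilde w$ estimates $w$ at rate $T^{-1/2}$. Estimating $S$ is thereby reduced to estimating a monotone regression function, and \eqref{eq:shat} is $\int\dd\check m/\tilde w$ integrated by parts. The factorization $P_t=P_hP_{t-h}$ lowers the noise variance in the last regression to $O(h+\eps)$. The estimator \eqref{eq:Lhat} comes from $L_\infty=2w(F(0))/(P_tg)'(0)$.

\paragraph{Limitations.}
We do not discuss the numerical computation of $\tilde X$. The losses are local in the quantile scale. The rate in Theorem~\ref{th:lt} is claimed to be optimal only for fixed $h$.

\section{The threshold model}\label{sec:threshold}

Let $X$ solve \eqref{eq:sde} with $(b,\sigma)=(b_+,\sigma_+)$ on $[0,\infty)$ and $(b_-,\sigma_-)$ on $(-\infty,0)$, where $b_+<0<b_-$. Then $F(0)=|b_+|/(b_-+|b_+|)$ and $L_\infty=2|b_+|(1-F(0))$. The statistic used in \cite{MP} is
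\[
L_{h,N}=2\sum_{k<N}\ind{\{X_{kh}X_{(k+1)h}<0\}}|X_{(k+1)h}| .
\]

\begin{proposition}\label{prop:bias}
For every $h>0$, almost surely,
\[
\lim_{N\to\infty}\frac{L_{h,N}}{Nh}=L_\infty-\frac{2(b_-+|b_+|)}{h}\int_0^h\PP(X_0>0>X_\tau)\vd\tau<L_\infty .
\]
\end{proposition}
\begin{proof}
For $x\neq0$ we have $y^+-x^+=\ind{\{x>0\}}(y-x)+\ind{\{xy<0\}}|y|$. By stationarity,
\[
\EE\big[\ind{\{X_0X_h<0\}}|X_h|\big]=-\int_0^h\EE\big[\ind{\{X_0>0\}}b(X_\tau)\big]\vd\tau .
\]
Insert $-b(x)=|b_+|-(b_-+|b_+|)\ind{\{x<0\}}$ and apply the ergodic theorem.
\end{proof}

Lemma~1 in the March 2024 version of \cite{MP} states that this limit is $L_\infty$. That statement, and the fixed-lag consistency results derived from it, therefore need correcting. The high frequency results of \cite{MP} do not rely on it.

Theorem~\ref{th:md} supplies replacements. Since $\nu(\dd u)=2\vd u/(\sigma\rho)^2(F^{-1}(u))$, we have
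\[
\nu(\dd u)=\frac{\sigma_-^2}{2b_-^2}\frac{\dd u}{u^2}\ \text{ on }(0,F(0)),\qquad
\nu(\dd u)=\frac{\sigma_+^2}{2b_+^2}\frac{\dd u}{(1-u)^2}\ \text{ on }(F(0),1).
\]
By Lemma~\ref{lem:dual} and Hardy's inequality, the spectral gap is $\min_\pm b_\pm^2/(2\sigma_\pm^2)$. It is not an eigenvalue, because Hardy's inequality has no extremal function. Moreover,
\[
\frac{2b_-}{\sigma_-^2}=\log\frac{F(0)}{F(-1)},\qquad
\frac{2b_-^2}{\sigma_-^2}=\frac{\int f(u)u^{-2}\vd u}{\int f\vd\nu}
\]
for any tent function $f$ supported in $(0,F(0))$, and likewise on the positive side. Plug in $(\tilde F,\tilde\nu)$, with the tent on $[\tilde F(0)/4,\tilde F(0)/2]$. This estimates all four parameters with error $O_\PP(T^{-1/2})$, with no condition linking $h\le1$ and $T$.

\section{Technical tools and proofs}\label{sec:proofs}

Section~\ref{sec:dual} introduces the dual semigroup. Theorems~\ref{th:stab} and~\ref{th:md} are proved in Sections~\ref{sec:stab} and~\ref{sec:md}. The last two sections contain the remaining upper bounds and the lower bounds.

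\subsection{Quantile scale and dual semigroup}\label{sec:dual}

Attach independent uniform variables $V_\tau$ to the observation times, and put $U_\tau:=F(X_\tau-)+V_\tau\,\mu(\{X_\tau\})$. The $U_\tau$ form a Markov chain with uniform marginals, and $X_\tau=F^{-1}(U_\tau)$. Almost surely, their order is that of the observations after ties are broken. We regard functions of $X$ as functions of $U$, and we also write $P_\tau f(u)=\EE[f(U_\tau)\mid U_0=u]$. Let
\begin{equation}\label{eq:copula}
\Gamma_\tau(u,v):=\PP(U_0\le u,\ U_\tau\le v)-uv .
\end{equation}
Write $u=aF(x)+(1-a)F(x-)$ and $v=a'F(y)+(1-a')F(y-)$ with $a,a'\in[0,1]$. Then $\PP(U_0\le u,U_\tau\le v)$ is the corresponding convex combination of the four one-sided limits of $H_\tau$ at $(x,y)$. The same holds for $\tilde X$, with the same weights, at a point $(\tilde u,\tilde v)$ whose coordinates are within $\|F-\tilde F\|_\infty$ of $(u,v)$. Copulas are $1$-Lipschitz in each variable, so
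\begin{equation}\label{eq:3delta}
\|F-\tilde F\|_\infty\le\|H_\tau-\tilde H_\tau\|_\infty,\qquad
\|\Gamma_\tau-\tilde\Gamma_\tau\|_\infty\le3\|H_\tau-\tilde H_\tau\|_\infty .
\end{equation}

Let $\HH=H_0^1(0,1)$ with $\langle\phi,\psi\rangle=\int\phi'\psi'$. Its reproducing kernel is $k_v(u)=u\wedge v-uv$. Let $G$ be the nonnegative self-adjoint operator on $\HH$ associated with the closed form $\int\phi^2\vd\nu$. For $\tau>0$ define
\[
R_\tau:=e^{-\tau/G},\qquad r_\tau(u,v):=\langle k_u,\ G^{-1}e^{-\tau/G}k_v\rangle ,
\]
where the functions $e^{-\tau/z}$ and $z^{-1}e^{-\tau/z}$ take the value $0$ at $z=0$.

\begin{lemma}\label{lem:dual}
We have $\Gamma_\tau(u,v)=R_\tau k_v(u)$, and $\|G\|$ is the inverse of the spectral gap of $-\cA$.
\end{lemma}
\begin{proof}
The Dirichlet form of $X$ is $\cE(f)=\int(\dd f/\dd S)^2\vd S$. Its domain consists of all $f\in L^2(\mu)$ that are absolutely continuous with respect to $S$ and have finite energy \cite{CF,Fuk}.

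For centered $f\in L^2(\mu)$, put $\phi_f(u)=\int_0^uf\circ F^{-1}$. The map $f\mapsto\phi_f$ is an isometry onto the elements of $\HH$ that are affine on each interval $(F(x-),F(x))$. The orthogonal complement consists of functions that vanish outside these intervals. Since $\nu$ does not charge the intervals, the complement lies in $\ker G$.

By truncation, the functions $\psi$ of finite energy that are constant near both ends of the state space form a core of $\cE$. For such $\psi$, we have $\int f\psi\vd\mu=-\int\phi_f(F)\vd\psi$. Therefore
\[
\|(-\cA)^{-1/2}f\|^2_{L^2(\mu)}=\sup_\psi\Big\{2\int f\psi\vd\mu-\cE(\psi)\Big\}=\int\phi_f(F)^2\vd S=\int\phi_f^2\vd\nu .
\]
So the isometry identifies $G$ with $(-\cA)^{-1}\oplus0$ and $R_\tau$ with $P_\tau\oplus0$. It identifies the projection of $k_v$ with $\PP(U_0\le v\mid X_0)-v$. Both claims follow.
\end{proof}

If $\|\phi\|_*<\infty$, then $\phi=-\int k_v\,\phi''(\dd v)$, and hence
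\begin{equation}\label{eq:Rphi}
R_\tau\phi=-\int\Gamma_\tau(\cdot,v)\,\phi''(\dd v).
\end{equation}
In particular, $\tilde w=\tilde R_t\chi$ in \eqref{eq:gw}.

We call $\nu$ \emph{smooth} if it has a positive $C^\infty$ density on $[0,1]$. It is then the measure attached to the reflected diffusion on $[0,1]$ with Lebesgue speed measure and scale $s$. In this case $-G^{-1}=\frac{\dd}{\dd\nu}\frac{\dd}{\dd u}$ with Dirichlet conditions. Thus $R_\tau$ is the sub-Markov semigroup of a time-changed Brownian motion $Y$ killed at $0$ and $1$, and $r_\tau$ is its symmetric density with respect to $\nu$. The process $Y$ is the Siegmund dual.

\begin{lemma}\label{lem:approx}
For every $X\in\cD$ there are smooth $\nu_n\to\nu$ vaguely, whose functions $\Gamma_\tau$ and $r_\tau$ converge uniformly to those of $\nu$, for each $\tau>0$.
\end{lemma}
\begin{proof}
For finite measures, $\langle\phi,(G-\tilde G)\psi\rangle=-\int(s-\tilde s)(\phi'\psi+\phi\psi')$. The map $\phi'\mapsto(s-\tilde s)\phi$ has kernel $(s-\tilde s)(u)\ind{\{v\le u\}}$, so the Hilbert--Schmidt norm satisfies
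\begin{equation}\label{eq:HS}
\|G-\tilde G\|_{\rm HS}\le2\|s-\tilde s\|_{L^2(0,1)} .
\end{equation}
The forms of the restrictions of $\nu$ to $[1/n,1-1/n]$ increase to that of $\nu$. An increasing sequence of nonnegative closed forms with densely defined limit converges in the strong resolvent sense \cite{Simon}. By \eqref{eq:HS}, each restriction can be smoothed at an arbitrarily small cost in operator norm. We obtain smooth $\nu_n$ such that $\varphi(G_n)\to\varphi(G)$ strongly for bounded continuous $\varphi$. The set $\{k_v\}_{v\in[0,1]}$ is compact in $\HH$, which gives the uniformity.
\end{proof}

For an interval $I$, put $[f]_I:=\sup_I|f|+\sup_I|f'|+|f''|(I^\circ)$. By the Leibniz rule,
\begin{equation}\label{eq:alg}
\|\phi f\|_*\le C\|\phi\|_*[f]_{I_2}\quad\text{if $\phi=0$ outside $I_2$}.
\end{equation}
Also $[1/f]_{I_2}\le C$ whenever $[f]_{I_2}\le C$ and $f\ge c$ on $I_2$. Let $\psi_j$ be the trapezoid equal to $1$ on $I_j$ and to $0$ outside $I_{j+1}$, so that $\chi=\psi_1$.

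\begin{lemma}\label{lem:kernel}
Let $X\in\cD$.
\begin{enumerate}[i)]
\item For all $\tau>0$, we have $0\le r_\tau\le1/\tau$, $\ -\partial_u^2\Gamma_\tau(\cdot,v)=r_\tau(\cdot,v)\,\nu$, $\ R_\tau\chi=\int r_\tau(\cdot,v)\chi(v)\,\nu(\dd v)$, and $\|R_\tau\phi\|_*\le\|\phi\|_*$.
\item Suppose that $\nu(I_j)\ge1/K$, $\nu(I_{j+1})\le K$ and $\tau\in[1/K,K]$. Then $[r_\tau(\cdot,v)]_{I_{j+1}}\le C$ for all $v$, and $r_\tau\ge c$ on $I_j\times I_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:approx}, after doubling $K$, we may take $\nu$ smooth. Let $(\lambda_i,e_i)$ be the eigenpairs of $G^{-1}$, normalized in $L^2(\nu)$. Then $r_\tau(u,v)=\sum e^{-\lambda_i\tau}e_i(u)e_i(v)$ and $\sum e_i(u)^2/\lambda_i=u(1-u)$. Hence $r_\tau\le1/\tau$ and $|\partial_\tau r_\tau|\le1/\tau^2$. The same expansion gives $\Gamma_\tau=\int_\tau^\infty r_\theta\vd\theta$ and the formula for $\partial_u^2\Gamma_\tau$. Since $R_\tau$ is sub-Markov, $\|\Gamma_\tau(\cdot,v)\|_*\le1$, and \eqref{eq:Rphi} completes i).

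The first claim of ii) follows from $\partial_u^2r_\tau=(\partial_\tau r_\tau)\,\nu$ and the bounds just obtained.

For the second, let $(\lambda,e)$ be the first eigenpair of $Y$ killed on leaving $I_{j+1}$, with $e\ge0$ and $\int e^2\vd\nu=1$. Testing with $\psi_j$ gives $\lambda\le C$. The function $e$ is concave on $I_{j+1}$ with maximum at least $K^{-1/2}$, so $e\ge c$ on $I_j$. Therefore $r_\theta(v,v)\ge \exp(-\lambda\theta)\,e(v)^2\ge c$ for $v\in I_j$ and $0<\theta\le K$.

Now let $u\neq v$ in $I_j$. Divide the segment from $u$ to $v$ into $n_0=\lceil4K^2+16/\alpha\rceil$ steps of length $d\le1/n_0$. From a division point $z$, the process $Y$ leaves $(z-d,z+d)\subset I_{j+1}$ towards $v$ with probability $1/2$. Its mean exit time is at most $\frac d2\nu((z-d,z+d))$. Conditionally on $n_0$ successive exits towards $v$, the mean total time is thus at most $2dK\le\tau/2$. So $Y$ reaches $v$ before time $\tau$ with probability at least $2^{-n_0-1}$. The strong Markov property and the diagonal bound give $r_\tau(u,v)\ge c$.
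\end{proof}

The next lemma controls a quotient whose denominator may be arbitrarily small.

\begin{lemma}\label{lem:quot}
Let $f_1,f_2,\omega\in C^2[0,1]$ vanish at $0$ and $1$. Suppose that $\omega>0$ on $(0,1)$ and $|f_i|\le A\omega$. Then $\|f_1f_2/\omega\|_*\le C_A(\|f_1\|_*+\|f_2\|_*+\|\omega\|_*)$, where $C_A$ depends only on $A$.
\end{lemma}
\begin{proof}
By polarization we may take $f_1=f_2=f$. With $z=f/\omega$ and $\Phi=f^2/\omega$,
\[
\Phi'=2zf'-z^2\omega',\qquad \Phi''=2zf''-z^2\omega''+2\omega(z')^2 .
\]
Let $A'=2A\|f\|_*+A^2\|\omega\|_*$. Then $|\Phi'|\le A'$. The last term of $\Phi''$ is nonnegative, so $\int(\Phi'')^-\le A'$. On every compact subinterval, $\int|\Phi''|=\int\Phi''+2\int(\Phi'')^-\le4A'$. Finally, $0\le\Phi\le A^2\omega$, so $\Phi$ vanishes at both ends.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stab}}\label{sec:stab}

By \eqref{eq:3delta} and Lemma~\ref{lem:approx}, after doubling $K$, it suffices to treat smooth $\nu,\tilde\nu$ for which $\delta:=\|\Gamma_t-\tilde\Gamma_t\|_\infty$ is small. We must show that $\tilde\nu(I_3)\le C$ and $d_*(\nu,\tilde\nu)\le C\delta$.

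Put $\Delta=\nu-\tilde\nu$ and $D_\tau=R_\tau-\tilde R_\tau$. By \eqref{eq:Rphi}, Lemma~\ref{lem:kernel}-i) and $D_{2t}=D_tR_t+\tilde R_tD_t$,
\begin{equation}\label{eq:D}
\|D_t\phi\|_\infty\le\delta\|\phi\|_*,\qquad\|D_{2t}\phi\|_\infty\le2\delta\|\phi\|_* .
\end{equation}

\emph{Step 1: a priori bounds on $\tilde\nu$.}
Lemma~\ref{lem:kernel}-ii), with a larger $K$, gives $r_\tau\ge c$ on $I_3\times I_3$ for $\tau\in[t/3,2t]$. Hence $R_t\psi_0(1/2)\ge c$. On the other hand $\tilde R_t\psi_0\le\tilde\nu(I_1)/t$. By \eqref{eq:D}, $\tilde\nu(I_1)\ge c$ if $\delta$ is small.

Write $I_3=[a,a']$. Then $\PP(U_0\le a,U_t>a')=\int_0^tr_\tau(a,a')\vd\tau\ge c$, so the same probability for $\tilde U$ is at least $c-\delta$. Let $f(u)=\tilde\nu(I_3\cap[0,u])/\tilde\nu(I_3)$. By the spectral theorem,
\[
c-\delta\le\EE\big[(f(\tilde U_t)-f(\tilde U_0))^2\big]\le2t\,\tilde\cE(f)=2t/\tilde\nu(I_3).
\]
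Thus $\tilde\nu(I_3)\le C$. Lemma~\ref{lem:kernel}-ii) now applies to both measures. For $\tau\in[t/3,2t]$ and all $v$,
\begin{equation}\label{eq:both}
r_\tau,\tilde r_\tau\ge c\ \text{ on }I_2\times I_2,\qquad [r_\tau(\cdot,v)]_{I_3}+[\tilde r_\tau(\cdot,v)]_{I_3}\le C .
\end{equation}

\emph{Step 2: reversibility.}
Define
\[
\bar R=R_{2t}+\tilde R_{2t},\qquad \omega=\bar R\chi,\qquad M\phi=\frac{\chi\,\bar R\phi}{\omega},\qquad\Lambda(\phi)=\int\phi\,\omega\vd\Delta ,
\]
and the norms $|\phi|_1=\int|\phi|\vd(\nu+\tilde\nu)$ and $\|\phi\|_\circ=\|\phi\|_*+|\phi|_1$. We have $0<\omega\le2$ on $(0,1)$, $\omega\ge c$ on $I_2$, $\|\omega\|_*\le C$ and $M\chi=\chi$. By \eqref{eq:alg} and \eqref{eq:both},
\begin{equation}\label{eq:smoothing}
\sup_{I_2}|\bar R\phi/\omega|+\|M\phi\|_\circ\le C|\phi|_1 .
\end{equation}
The operator $R_{2t}$ is symmetric for $\nu$, and $\tilde R_{2t}$ is symmetric for $\tilde\nu$. Since $\bar R=2R_{2t}-D_{2t}=2\tilde R_{2t}+D_{2t}$,
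\[
\Lambda(\phi)-\Lambda(M\phi)=\int(\phi\,\bar R\chi-\chi\,\bar R\phi)\vd\Delta=\int(\chi\,D_{2t}\phi-\phi\,D_{2t}\chi)\vd(\nu+\tilde\nu).
\]
By \eqref{eq:D}, it follows that
\begin{equation}\label{eq:rev}
|\Lambda(\phi)-\Lambda(M\phi)|\le C\delta\|\phi\|_\circ .
\end{equation}

\emph{Step 3: reduction to one scalar.}
The formula $Q\xi=\bar R(\chi\xi)/\omega$ defines a Markov kernel on $I_2$. By \eqref{eq:both}, it dominates the measure $c\chi\nu$, whose mass is bounded below. By Doeblin's theorem there are a probability $\pi$ on $I_2$ and $c\in(0,1)$ such that $\|Q^i\xi-\pi(\xi)\|_\infty\le2(1-c)^i\|\xi\|_\infty$.

Given $\phi$, put $\xi=\bar R\phi/\omega$, $\ \Pi(\phi)=\pi(\xi)$ and $\phi_i=M^i\phi-\Pi(\phi)\chi$. Then $\phi_{i+1}=M\phi_i=\chi\,(Q^i\xi-\pi(\xi))$. So $|\phi_i|_1\le C(1-c)^i\|\phi\|_\circ$, and \eqref{eq:smoothing} upgrades this to $\|\phi_i\|_\circ\le C(1-c)^i\|\phi\|_\circ$. In particular $\Lambda(\phi_i)\to0$. Summing \eqref{eq:rev} over the $\phi_i$ gives
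\begin{equation}\label{eq:scalar}
|\Lambda(\phi)-\Pi(\phi)\Lambda(\chi)|\le C\delta\|\phi\|_\circ,\qquad|\Pi(\phi)|\le C\|\phi\|_\circ .
\end{equation}
Note that $\phi$ need not vanish outside $I_2$ here.

\emph{Step 4: the scalar $\Lambda(\chi)$ is small.}
Let $\chi_\tau=R_\tau\chi$, $\tilde\chi_\tau=\tilde R_\tau\chi$ and $\kappa=\int_0^t\chi_\tau\,\tilde\chi_{t-\tau}\vd\tau$. Since $\partial_\tau G\chi_\tau=-\chi_\tau$,
\[
\frac{\dd}{\dd\tau}\langle G\chi_\tau,\tilde G\tilde\chi_{t-\tau}\rangle=\int\chi_\tau\,\tilde\chi_{t-\tau}\vd\Delta .
\]
Integrate over $[0,t]$ and use $G\chi=\int k_u\,\chi(u)\,\nu(\dd u)$. This gives
\[
\int\kappa\vd\Delta=\langle G\chi,D_t\tilde G\chi\rangle=\iint(\Gamma_t-\tilde\Gamma_t)(u,v)\,\chi(u)\chi(v)\,\nu(\dd u)\,\tilde\nu(\dd v).
\]
Hence $\phi^*:=\kappa/\omega$ satisfies $|\Lambda(\phi^*)|\le C\delta$.

We claim that $\|\phi^*\|_\circ\le C$. For $0<\tau<t$, \eqref{eq:both} gives $R_{2t-\tau}\chi\ge c\chi$ on all of $(0,1)$. Applying $R_\tau$ yields $\chi_\tau\le C\omega$, and in the same way $\tilde\chi_\tau\le C\omega$. Moreover $\|\chi_\tau\|_*$ and $\|\tilde\chi_\tau\|_*$ are at most $\|\chi\|_*$. Lemma~\ref{lem:quot} therefore gives $\|\phi^*\|_*\le C$. Next,
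\[
\int\phi^*\vd\nu\le C\int_0^t\!\!\int\chi_\tau\vd\nu\vd\tau\le Ct\int\chi\vd\nu\le C .
\]
The same argument with $\tilde\chi_\tau$ bounds $\int\phi^*\vd\tilde\nu$. This proves the claim.

Restricting the integral that defines $\kappa$ to $[t/3,2t/3]$ and using \eqref{eq:both}, we get $\phi^*\ge c\chi$. So $\Pi(\phi^*)\ge c\,\Pi(\chi)=c$. Now \eqref{eq:scalar} with $\phi=\phi^*$ yields $|\Lambda(\chi)|\le C\delta$.

\emph{Step 5: conclusion.}
By \eqref{eq:scalar} again, $|\Lambda(\phi)|\le C\delta\|\phi\|_\circ$ for every $\phi$. If $f$ vanishes outside $I_2$, then $\|f/\omega\|_\circ\le C\|f\|_*$ by \eqref{eq:alg}, and $\Lambda(f/\omega)=\int f\vd\Delta$. \qed

\subsection{Mixing estimates and proof of Theorem~\ref{th:md}}\label{sec:md}

Let $X\in\cD(\alpha,K)$. By Lemma~\ref{lem:dual}, $\int\phi^2\vd\nu\le K\int(\phi')^2$ on $\HH$. Testing with a trapezoid gives
\begin{equation}\label{eq:hardy}
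\nu([a,1-a])\le2K/a,\qquad0<a\le1/2 .
\end{equation}
So \eqref{eq:window} holds with $32K/\alpha$ in place of $K$, and Theorem~\ref{th:stab} applies uniformly over the class.

\begin{lemma}\label{lem:mix}
Let $X\in\cD(\alpha,K)$, and put $\gamma(u)=C/(u(1-u))$ with $C$ large enough.
\begin{enumerate}[i)]
\item $|P_\tau f(u)-\int f|^2\le\gamma(u)\|f\|_2^2/\tau$. Moreover, for every bounded probability density $\zeta$ on $(0,1)$,
\[
h\sum_{i\ge1}\operatorname{Cov}\big(\zeta(U_0),\zeta(U_{ih})\big)\le\Big(\int\zeta\sqrt\gamma\Big)^2 .
\]
\item The joint law of the three blocks is within $Ce^{-cT}$, in total variation, of the product of their laws.
\item Let $\PP_n$ be the empirical law of $n$ consecutive pairs $(U_{it},U_{(i+1)t})$, and let $p(A)=\EE[\PP_n(A)]$. Then
\[
\EE|\PP_n(A)-p(A)|^4\le C\Big(\frac{p(A)^2}{n^2}+\frac{p(A)}{n^3}\Big),\qquad
\EE\sup_{u,v}\big|(\PP_n-p)((0,u]\times(0,v])\big|\le\frac C{\sqrt n}.
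\]
\end{enumerate}
\end{lemma}
\begin{proof}
i) If $\psi$ is in the domain of $\cE$, then $\psi(x)-\int\psi\vd\mu=\int(F(y)-\ind{\{y>x\}})\vd\psi(y)$. The Cauchy--Schwarz inequality and a dyadic summation of \eqref{eq:hardy} give
\begin{equation}\label{eq:gamma}
\Big|\psi(F^{-1}(u))-\int\psi\vd\mu\Big|^2\le\Big(\int_0^uv^2\,\nu(\dd v)+\int_u^1(1-v)^2\,\nu(\dd v)\Big)\cE(\psi)\le\gamma(u)\,\cE(\psi).
\end{equation}
The first claim follows, since $\cE(P_\tau f)\le\|f\|_2^2/\tau$. The covariance is nonnegative and decreasing in the lag, so the sum in the second claim is at most its integral over $(0,\infty)$. By the spectral theorem, this integral is $\sup_\psi(\int(\zeta-1)\,\psi\circ F^{-1})^2/\cE(\psi)$. We conclude by \eqref{eq:gamma}.

ii) By i) and the spectral gap, the law of $U_\tau$ given $U_0=u$ is within $\sqrt{\gamma(u)}\,e^{-(\tau-1)/K}$ of the uniform law, for $\tau\ge1$. Since $\int\sqrt\gamma\le C$, the claim follows from the Markov property.

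iii) The pairs form a stationary Markov chain. Its transition operator $\mathsf Q$ satisfies $\|\mathsf Q^i-\mathsf E\|_{L^2\to L^2}\le Ce^{-i/K}$, where $\mathsf E$ is the projection on constants. Let $\xi=\ind A-p(A)$. A product of four values of $\xi$, at times separated by $i_1,i_2,i_3\ge0$, has mean $\mathsf E[\xi\,\mathsf Q^{i_1}(\xi\,\mathsf Q^{i_2}(\xi\,\mathsf Q^{i_3}\xi))]$. Writing $\mathsf Q^{i_2}=\mathsf E+(\mathsf Q^{i_2}-\mathsf E)$ bounds its modulus by
\[
Ce^{-(i_1+i_3)/K}\big(p(A)^2+e^{-i_2/K}p(A)\big).
\]
Summation gives the fourth moment bound.

Choose $j_0$ with $\sqrt n\le2^{j_0}<2\sqrt n$. For $i,j\le j_0$, the dyadic rectangles of size $2^{-i}\times2^{-j}$ have probabilities that sum to $1$ and are at most $2^{-(i\vee j)}$. Summing fourth moments, the maximum of $|\PP_n-p|$ over these rectangles has $L^4$ norm at most $Cn^{-1/2}2^{-(i\vee j)/4}$. These bounds are summable in $(i,j)$. If $u,v$ are multiples of $2^{-j_0}$, then $(0,u]\times(0,v]$ is a disjoint union of at most one rectangle of each size. Other $u,v$ cost an additional $2\cdot2^{-j_0}$, by monotonicity.
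\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:md}]
From now on we write $\delta:=\|\tilde H_t-H_t\|_\infty$. By construction, $\delta\le2\|\hat H-H_t\|_\infty+T^{-1/2}$.

i) The skeleton of an ergodic diffusion is ergodic, so $\delta\to0$ almost surely by the Glivenko--Cantelli theorem. Apply Theorem~\ref{th:stab} along a sequence $\alpha\to0$. It gives $\tilde F\to F$ uniformly and $\tilde\nu\to\nu$ vaguely. As $s$ is continuous, $\tilde s\to s$ locally uniformly.

ii) Almost surely, $X_\tau\le x$ if and only if $U_\tau\le F(x)$. Hence $\EE\delta\le CT^{-1/2}$ by Lemma~\ref{lem:mix}-iii). By Theorem~\ref{th:stab}, the truncated loss is at most $C\delta+\ind{\{\delta>\delta_0\}}\le C\delta$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{th:scale} and~\ref{th:lt}}\label{sec:upper}

The losses are bounded by $1$. By Lemma~\ref{lem:mix}-ii), we may therefore treat the three blocks as independent. Put $m:=(P_tg)\circ F^{-1}$ and $m_0:=(P_{t-h}\,g)\circ F^{-1}$.

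\begin{lemma}\label{lem:w}
Decrease $\delta_0$ if necessary. On $\{\delta\le\delta_0\}$, the functions $g,m,m_0$ are nondecreasing with values in $[0,C]$, and $\dd m=w\vd\nu$ for a function $w$ with $\|w-\tilde w\|_\infty\le C\delta$. On $I_2$, both $w$ and $\tilde w$ are $C$-Lipschitz with values in $[c,C]$.
\end{lemma}
\begin{proof}
By Theorem~\ref{th:stab}, $0\le g\le\tilde\nu(I_2)\le C$. For almost every $u$,
\[
\PP(X_t>y\mid U_0=u)=1-F(y)-\partial_u\Gamma_t(u,F(y)).
\]
Integrate this against $\dd g(y)$ and use Lemma~\ref{lem:kernel}-i). We get $\dd m=w\vd\nu$ with
\[
w(u)=\int r_t(u,F(y))\,\chi(\tilde F(y))\vd\tilde S(y)\ge0 .
\]
The same formula at lag $t-h$ shows that $m_0$ is nondecreasing.

We have $[r_t(u,\cdot)]_{I_3}\le C$ for all $u$. If $\delta_0\le\alpha/8$, then $\tilde F(y)\in I_2$ implies $F(y)\in I_3$. So replacing $F(y)$ by $\tilde F(y)$ changes $w(u)$ by at most $C\delta$, and gives $\int r_t(u,\cdot)\chi\vd\tilde\nu$. By \eqref{eq:alg} and Theorem~\ref{th:stab}, this is within $C\delta$ of $\int r_t(u,\cdot)\chi\vd\nu=R_t\chi(u)$. By \eqref{eq:3delta} and \eqref{eq:Rphi}, the latter is within $C\delta$ of $\tilde w(u)$.

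The remaining claims follow from $R_t\chi\ge c$ on $I_2$, $\|\tilde w\|_*\le\|\chi\|_*$ and $[r_t(\cdot,v)]_{I_3}\le C$.
\end{proof}

\subsubsection{Proof of the upper bound in Theorem~\ref{th:scale}}

We may assume that $T$ is large. We use repeatedly that $T\eps^2\ge1$ and $h^2/T\le\eps^3$.

\emph{Step 1: the cells.}
In the quantile scale, $B_j=(\beta_{j-1},\beta_j]$. By Lemma~\ref{lem:mix}-iii), $\delta':=\max_j|\beta_j-j/J|$ satisfies $\EE\delta'\le C\eps$.

Divide $(0,1]$ into $8J$ equal intervals. By the fourth moment bound, outside an event of probability $CJ^3/T^2\le C\eps$, each of them has empirical mass in $[\frac1{16J},\frac3{16J}]$ in the first block. Each $B_j$ has empirical mass in $[\frac1{2J},\frac2J]$. It then contains between $1$ and $32$ of these intervals, so that $c\eps\le|B_j|\le C\eps$. We condition on the first block, and assume that these bounds hold and that $\delta\le\delta_0$.

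In the second or third block, let $n'\ge cT/h$ be the number of admissible indices $k$, and $N_j$ the number of those with $U_{kh}\in B_j$. Split the indices into residue classes modulo $t/h$. Lemma~\ref{lem:mix}-iii) and Minkowski's inequality give
\begin{equation}\label{eq:counts}
\EE\Big|\frac{N_j}{n'|B_j|}-1\Big|^4\le\frac{C}{(T\eps)^2}.
\end{equation}
Let $\Omega_2$ and $\Omega_3$ be the events that $N_j\ge n'|B_j|/2$ for all $j$, in the second and third block respectively. Each fails with probability at most $CJ/(T\eps)^2\le C\eps$.

\emph{Step 2: the first average.}
We show that
\begin{equation}\label{eq:first}
\EE\big[\|\hat m_0-m_0\|_2^2\,\ind{\Omega_2}\big]\le C\eps,\qquad
\EE\big[\|P_h(\hat m_0-m_0)\|_1\,\ind{\Omega_2}\big]\le C\eps .
\end{equation}
The variables $\eta_k=g(X_{kh+t-h})-m_0(U_{kh})$ are bounded, centered given the past at time $kh$, and known at time $kh+t$. So, for every bounded $\zeta\ge0$, the sum $Z(\zeta)=\frac1{n'}\sum_k\zeta(U_{kh})\eta_k$ satisfies
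\begin{equation}\label{eq:Z}
\EE[Z(\zeta)^2]\le\frac{Ch}{T}\sum_{i=0}^{t/h}\EE[\zeta(U_0)\zeta(U_{ih})].
\end{equation}
Let $Z_j=Z(\ind{B_j}/|B_j|)$ and $z=\sum_jZ_j\ind{B_j}$. By \eqref{eq:Z}, $\EE Z_j^2\le C/(T\eps)\le C\eps$. On $B_j$ we have
\[
\hat m_0-m_0=e+Z_j+Z_j\Big(\frac{n'|B_j|}{N_j}-1\Big),
\]
where $|e|$ is at most the oscillation of $m_0$ on $B_j$. As $m_0$ is monotone and bounded, $\|e\|_1+\|e\|_2^2\le C\eps$. The first bound in \eqref{eq:first} follows. By \eqref{eq:counts} and the Cauchy--Schwarz inequality, the last term has absolute mean at most $C/(T\eps)\le C\eps$ on $\Omega_2$. Since $P_h$ contracts $L^1$, it remains to bound $\EE\|P_hz\|_1$.

We have $P_hz(u)=Z(\zeta_u)$, where
\[
\zeta_u=\sum_j\frac{\PP(U_h\in B_j\mid U_0=u)}{|B_j|}\,\ind{B_j}.
\]
Each $\zeta_u$ is a probability density, and $\int\zeta_u(v)\vd u=1$ for all $v$. The first claim of Lemma~\ref{lem:mix}-i), applied to $f=\zeta_u-1$, gives $\|\zeta_u\|_2^2\le1+\gamma(u)/h$. This bounds the term $i=0$ of \eqref{eq:Z}, and the second claim bounds the others:
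\[
\EE[Z(\zeta_u)^2]\le\frac CT\Big(1+\gamma(u)+\Big(\int\zeta_u\sqrt\gamma\Big)^2\Big).
\]
Take square roots and integrate in $u$. We obtain $\EE\|P_hz\|_1\le CT^{-1/2}(1+2\int\sqrt\gamma)\le C\eps$.

\emph{Step 3: the second average.}
Condition also on the second block, on $\Omega_2$. Let $\hat m=\sum_{j=1}^J\hat m_j\ind{B_j}$. Write
\[
\hat m_0(U_{(k+1)h})=m(U_{kh})+P_h(\hat m_0-m_0)(U_{kh})+\eta_k' .
\]
The $\eta'_k$ are martingale differences. Since $t-h\ge1$, we have $\cE(P_{t-h}\,g)\le C$. Hence their variance satisfies
\[
\EE(\eta'_k)^2\le\EE\big[(\hat m_0(U_h)-m_0(U_0))^2\big]\le2\|\hat m_0-m_0\|_2^2+Ch .
\]
On $\Omega_3$ we have $|B_j|/N_j\le2/n'$, and therefore
\[
\|\hat m-m\|_1\le C\eps+\frac2{n'}\sum_k|P_h(\hat m_0-m_0)(U_{kh})|+\frac2{n'}\sum_j\Big|\sum_k\ind{B_j}(U_{kh})\,\eta'_k\Big| .
\]
The conditional mean of the right side is at most $C\eps+2\|P_h(\hat m_0-m_0)\|_1+2(J\,\EE(\eta'_k)^2/n')^{1/2}$. By \eqref{eq:first},
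\[
\EE\big[\|\hat m-m\|_1\ind{\Omega_2\cap\Omega_3}\big]\le C\eps+C\Big(\frac{h(h+\eps)}{T\eps}\Big)^{1/2}\le C\eps .
\]

\emph{Step 4: conclusion.}
Since $m$ is monotone and bounded, and $1/J\le C|B_j|$,
\[
\|\check m-m\|_1\le\frac1J\sum_j|\hat m_j-m(\beta_j)|+\int_0^1|m(\beta_{\lceil Ju\rceil})-m(u)|\vd u\le C\big(\|\hat m-m\|_1+\eps+\delta'\big).
\]
By Lemma~\ref{lem:w}, the linear map $\check m\mapsto\hat s$ in \eqref{eq:shat} has norm at most $C$ on $L^1(I_0)$. Up to an additive constant, it sends $m$ to $\int_{1/2}^u(w/\tilde w)\vd\nu$, which is within $C\delta$ of $s(u)$ on $I_0$. Thus $d_1(\hat s,s)\le C(\|\check m-m\|_1+\delta)$. Taking expectations and adding the probabilities of the excluded events gives $\EE[d_1(\hat s,s)]\le C\eps$. \qed

\subsubsection{Proof of Theorem~\ref{th:lt}-i)}

Assume that $T$ is large, and condition on the first block, with $\delta\le\delta_0$. On $[-c,c]$ we have $F\in I_1$, $S'\in[c,C]$ and $S''=-2bS'/\sigma^2$. By Lemma~\ref{lem:w}, $(P_tg)'=w(F)S'$ is $C$-Lipschitz there, and $a:=(P_tg)'(0)$ lies in $[c,C]$.

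The numbers of indices in the two means have expectations of order $T\ell$. By Lemma~\ref{lem:mix}-iii), both exceed $cT\ell$ outside an event of probability $C(T\ell)^{-2}$. Let $\eta_i=g(X_{(i+1)t})-P_tg(X_{it})$. Outside that event, Taylor's formula and $\bar x_+-\bar x_-\ge2\ell$ give
\[
\Big|\frac{\bar g_+-\bar g_-}{\bar x_+-\bar x_-}-a\Big|\le C\ell+\frac{C}{T\ell^2}\sum_\pm\Big|\sum_i\ind{\{\pm X_{it}\in[\ell,2\ell]\}}\,\eta_i\Big| .
\]
The $\eta_i$ are bounded martingale differences. So the right side has mean at most $C(\ell+(T\ell^3)^{-1/2})\le CT^{-1/5}$. We conclude from $L_\infty=2w(F(0))/a$ and $|\tilde w(\tilde F(0))-w(F(0))|\le C\delta$. \qed

\subsection{Lower bounds}\label{sec:lower}

All the examples are reflected diffusions on an interval of length one, with smooth $\nu$ of density in $[1/2,2]$. They belong to $\cD(\alpha,K)$, since $\|G\|\le2/\pi^2$ and $\nu(I_0)\ge1/4$.

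We use Assouad's lemma \cite[Theorem~2.12]{Tsy} in the following form. Suppose that the loss is a pseudometric, and that the hypotheses indexed by $\{0,1\}^{n_0}$ are separated by $a$ times the Hamming distance. Suppose also that neighboring hypotheses give laws at total variation distance at most $1/2$. Then the minimax risk is at least $an_0/8$. The case $n_0=1$ is the two-point bound.

\subsubsection{The term $T^{-1/2}$}

On $[0,1]$, take $\sigma^2=2$, $\rho_\theta(x)=1+\theta(2x-1)$ and $b=\rho_\theta'/\rho_\theta$, with $0\le\theta\le1/4$. Then
\[
s_\theta'(u)=\big((1-\theta)^2+4\theta u\big)^{-1}=1+\theta(2-4u)+O(\theta^2).
\]
For small $\theta$, both $d_1(s_\theta,s_0)$ and $d_*(\nu_\theta,\nu_0)$ are therefore at least $c\theta$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the full paths on $[0,T]$ is at most $C\theta^2T$. The choice $\theta=cT^{-1/2}$ gives the lower bound $cT^{-1/2}$ in Theorem~\ref{th:scale}. It also shows that Theorem~\ref{th:md}-ii) is optimal.

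\subsubsection{The term $(h^2/T)^{1/3}$}

Fix $\Psi\in C_c^\infty(0,1)$, not identically zero, with $|\Psi''|\le1/2$. Let $\ell=c_0(h/N)^{1/3}=c_0(h^2/T)^{1/3}$, with $c_0\le1/4$. Choose $n_0=\lfloor1/(4\ell)\rfloor$ non-overlapping intervals $[a_j,a_j+\ell]\subset[1/4,1/2]$. Let $\mu$ be Lebesgue measure on $[0,1]$, and
\[
s_\theta(u)=u-\tfrac12+\ell\sum_j\theta_j\,\Psi'\Big(\frac{u-a_j}\ell\Big),\qquad\theta\in\{0,1\}^{n_0}.
\]
As $\int\Psi'=0$, the distance $d_1(s_\theta,s_{\theta'})$ is at least $c\ell^2$ times the Hamming distance.

\begin{lemma}\label{lem:hell}
The transition densities $p,\tilde p$ of two neighboring hypotheses satisfy
\[
\iint\big(\sqrt{p_h}-\sqrt{\tilde p_h}\big)^2\vd x\vd y\le C\ell^3/h .
\]
\end{lemma}
\begin{proof}
Let $B$ be the interval on which the two scales $s,\tilde s$ differ. The generator $\partial_x(1/s')\partial_x$ is in divergence form, with $s'\in[1/2,3/2]$. We use the Gaussian bounds \cite{Aronson,Davies}
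\begin{equation}\label{eq:gauss}
|\partial_\tau^kp_\tau(x,z)|\le C\tau^{-k-1/2}e^{-c(x-z)^2/\tau},\qquad k\le2,\quad\tau\le1 .
\end{equation}
Their constants depend only on the ellipticity, and they pass from $\RR$ to the Neumann problem by reflection.

Let $q_\tau(x,z)=\partial_zp_\tau(x,z)/s'(z)$, so that $\partial_zq_\tau=\partial_\tau p_\tau$. The mean value theorem on an interval of length $\sqrt\tau/2$ gives \eqref{eq:gauss} for $\sqrt\tau\,\partial_\tau^kq_\tau$, $k\le1$. Hence
\begin{equation}\label{eq:L1}
\int|\partial_\tau^kp_\tau(x,z)|\vd x\le C\tau^{-k}\quad(k\le2),\qquad\int|\partial_\tau^kq_\tau(x,z)|\vd x\le C\tau^{-k-1/2}\quad(k\le1).
\end{equation}

\emph{Step 1: points outside $B$.}
Let $x,y\notin B$, and let $z$ be interior to $B$. Evaluate $p,q$ at $(x,z)$ and $\tilde p,\tilde q$ at $(y,z)$, and denote convolution in time by $*$. Differentiating $\int p_\tau(x,z)\tilde p_{h-\tau}(y,z)\vd z$ in $\tau$ gives
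\[
p_h(x,y)-\tilde p_h(x,y)=\int_B(s'-\tilde s')(z)\,\kappa(z)\vd z,\qquad\kappa(z):=(q*\tilde q)(h).
\]
All four kernels vanish to infinite order at time $0$. Therefore $\kappa'=\partial_h(p*\tilde q+q*\tilde p)$, and
\[
\kappa''=(s'+\tilde s')\,\partial_h(q*\tilde q)+2\,\partial_h^2(p*\tilde p).
\]
Write $(q*\tilde q)(h)=h\int_0^1q_{h\theta}\,\tilde q_{h(1-\theta)}\vd\theta$, and likewise for $p*\tilde p$. Differentiating in $h$ and using \eqref{eq:L1}, we find $\iint_{B^c\times B^c}|\kappa''(z)|\vd x\vd y\le C/h$. Now $s'-\tilde s'$ is the second derivative of a function that is bounded by $C\ell^2$ and supported inside $B$. Two integrations by parts yield
\begin{equation}\label{eq:outside}
\iint_{B^c\times B^c}|p_h-\tilde p_h|\le C\ell^3/h .
\end{equation}

\emph{Step 2: moving the starting point.}
Fix $x\in[1/4,3/4]$ and $y$, and let $f(\xi)=p_h(s^{-1}(\xi),y)>0$. Then $f''=\partial_hp_h/s'$. For $|\xi-s(x)|\le\sqrt h/8$, \eqref{eq:gauss} gives $f\le A$ and $|f''|\le A/h$, with $A=Ch^{-1/2}e^{-c(x-y)^2/h}$. Apply Taylor's formula at $s(x)$ with step $\frac18\sqrt{hf/A}$ and use $f\ge0$. This gives $(f')^2\le CAf/h$ at $s(x)$, a local form of Glaeser's inequality. Hence $\int(\partial_x\sqrt{p_h(x,y)})^2\vd y\le C/h$, and
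\begin{equation}\label{eq:shift}
\int\big(\sqrt{p_h(x+\ell,y)}-\sqrt{p_h(x,y)}\big)^2\vd y\le C\ell^2/h,\qquad x\in B .
\end{equation}

\emph{Step 3: conclusion.}
Let $x^\sharp=x+\ell\ind B(x)$ and $p^\sharp(x,y)=p_h(x^\sharp,y^\sharp)$. The image of Lebesgue measure under $x\mapsto x^\sharp$ has density at most $2\cdot\ind{B^c}$. By \eqref{eq:shift} and the symmetry of $p_h$, we have $\|\sqrt{p_h}-\sqrt{p^\sharp}\|_2^2\le C\ell^3/h$, and likewise for $\tilde p$. By \eqref{eq:outside}, $\|\sqrt{p^\sharp}-\sqrt{\tilde p^\sharp}\|_2^2\le\|p^\sharp-\tilde p^\sharp\|_1\le C\ell^3/h$. The triangle inequality finishes the proof.
\end{proof}

Consider the stationary chain with kernel $\bar p=(p_h+\tilde p_h)/2$. The Kullback--Leibler divergence of the law of the observations, under either hypothesis, from the law of this chain is at most
\[
N\iint\frac{(p_h-\bar p)^2}{\bar p}\le N\iint\big(\sqrt{p_h}-\sqrt{\tilde p_h}\big)^2\le Cc_0^3 .
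\]
By Pinsker's inequality, neighboring hypotheses are at total variation distance at most $1/2$ when $c_0$ is small. Assouad's lemma gives the lower bound $c\ell^2n_0\ge c(h^2/T)^{1/3}$. This completes the proof of Theorem~\ref{th:scale}. \qed

\subsubsection{Proof of Theorem~\ref{th:lt}-ii)}

Let $\mu$ be Lebesgue measure on $[-1/2,1/2]$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=0$, $\psi'(0)\neq0$ and $|\psi'|,|\psi''|\le1/2$. For $\ell\le1/2$, take $S(x)=x$ and $\tilde S(x)=x+\ell^2\psi(x/\ell)$. The coefficients are $\sigma^2=2/S'$ and $b=(1/S')'$, and likewise for $\tilde S$. So both diffusions belong to $\cD_0(\alpha,K)$, and their values of $L_\infty$ differ by at least $c\ell$.

The function $z\mapsto e^{-h/z}$ is $1/h$-Lipschitz. Expanding in the eigenbases of $G$ and $\tilde G$ and using \eqref{eq:HS}, we get
\[
\|p_h-\tilde p_h\|_2=\|R_h-\tilde R_h\|_{\rm HS}\le h^{-1}\|G-\tilde G\|_{\rm HS}\le C\ell^{5/2}/h .
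\]
The reflected Brownian density $p_h$ is bounded below by a constant depending on $h$. Hence the Kullback--Leibler divergence between the laws of the observations is at most $C_hT\ell^5$. The two-point bound with $\ell=c_hT^{-1/5}$ concludes the proof. \qed

\begin{thebibliography}{99}
\small

\bibitem{ABJN} G.~S. Alberti, D.~Barnes, A.~Jambhale, and R.~Nickl. On low frequency inference for diffusions without the hot spots conjecture. arXiv:2410.19393, 2024.

\bibitem{Aronson} D.~G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.}, 73:890--896, 1967.

\bibitem{Birge} L.~Birg\'e. Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Ann. Statist.}, 15:995--1012, 1987.

\bibitem{BHK} R.~Bu, K.~Hadri, and D.~Kristensen. Diffusion copulas: identification and estimation. \emph{J. Econometrics}, 221:616--643, 2021.

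\bibitem{CF} Z.-Q. Chen and M.~Fukushima. \emph{Symmetric Markov Processes, Time Change, and Boundary Theory}. Princeton University Press, 2012.

\bibitem{Ch} J.~Chorowski. Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. \emph{Bernoulli}, 24(4A):2934--2990, 2018.

\bibitem{Davies} E.~B. Davies. Pointwise bounds on the space and time derivatives of heat kernels. \emph{J. Operator Theory}, 21:367--378, 1989.

\bibitem{Fuk} M.~Fukushima. On general boundary conditions for one-dimensional diffusions with symmetry. \emph{J. Math. Soc. Japan}, 66:289--316, 2014.

\bibitem{GHR} E.~Gobet, M.~Hoffmann, and M.~Rei\ss. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.}, 32:2223--2253, 2004.

\bibitem{HS} L.~P. Hansen and J.~A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 63:767--804, 1995.

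\bibitem{HST} L.~P. Hansen, J.~A. Scheinkman, and N.~Touzi. Spectral methods for identifying scalar diffusions. \emph{J. Econometrics}, 86:1--32, 1998.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1974.

\bibitem{KS} M.~Kessler and M.~S{\o}rensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. \emph{Bernoulli}, 5:299--314, 1999.

\bibitem{LP18} A.~Lejay and P.~Pigato. Statistical estimation of the oscillating Brownian motion. \emph{Bernoulli}, 24(4B):3568--3602, 2018.

\bibitem{LP20} A.~Lejay and P.~Pigato. Maximum likelihood drift estimation for a threshold diffusion. \emph{Scand. J. Stat.}, 47:609--637, 2020.

\bibitem{MP} S.~Mazzonetto and P.~Pigato. Estimation of parameters and local times in a discretely observed threshold diffusion model. arXiv:2403.06858, version of March 2024.

\bibitem{Nickl} R.~Nickl. Consistent inference for diffusions from low frequency measurements. \emph{Ann. Statist.}, 52:519--549, 2024.

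\bibitem{NS} R.~Nickl and J.~S\"ohl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Ann. Statist.}, 45:1664--1693, 2017.

\bibitem{Reiss} M.~Rei\ss. Nonparametric volatility estimation on the real line from low frequency data. In \emph{The Art of Semiparametrics}. Physica-Verlag, 2006.

\bibitem{Sieg} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.}, 4:914--924, 1976.

\bibitem{Simon} B.~Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{J. Funct. Anal.}, 28:377--385, 1978.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Wolf} J.~Wolfowitz. The minimum distance method. \emph{Ann. Math. Statist.}, 28:75--88, 1957.

\end{thebibliography}

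\end{document}
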